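# The Limits of Stability for Message-Passing MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise LP relaxation for Potts models is exact on $(2,1)$-stable instances and persistent on $(2,1)$-stable blocks (Lang et al., 2018, 2019). In practice, this LP is usually solved by dual message passing. We show that the guarantees do not carry over to these solvers, and we determine how much stability they need. For every finite $\beta$, there is a $(\beta,1)$-stable instance with three labels on which MPLP, run from zero messages in a suitable edge order, stalls below the LP optimum and decodes 99% of the nodes incorrectly. More generally, $(\beta,\gamma)$-stability makes every stationary point of message passing optimal when the number of labels is at most
$$K=\min\Big\{\beta+1,\ 2+\frac{\ln\gamma}{\ln(1+1/\beta)}\Big\},$$
and it fails to do so when that number exceeds $K+1$. For expansion stability, we find the exact set of pairs $(\beta,\gamma)$ that suffice. For stable blocks defined by an optimal dual solution, no pair suffices.

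## 1 INTRODUCTION

Approximate MAP inference often returns almost exactly the right answer on problems that are NP-hard in the worst case. One explanation is *stability* (Bilu and Linial, 2012): the solution of a realistic instance should survive moderate changes to its weights. A Potts instance is $(\beta,\gamma)$-stable if its MAP labeling survives when each edge weight may shrink by a factor of up to $\beta$ or grow by a factor of up to $\gamma$.

Lang et al. (2018) proved that the pairwise LP relaxation is exact on $(2,1)$-stable instances. Lang et al. (2019) used dual decomposition to localize this result to stable *blocks*, and proposed block stability as an explanation for the success of LP-based algorithms. Later work weakened the hypothesis to *expansion stability* (Lang et al., 2021a) and gave related guarantees for graph cuts (Lang et al., 2021b). All these guarantees use the constant 2, whatever the number $k$ of labels.

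The LP guarantees, however, concern exact optima. Popular solvers such as MPLP (Globerson and Jaakkola, 2007), TRW-S (Kolmogorov, 2006) and min-sum diffusion (Werner, 2007) perform block coordinate ascent on a nonsmooth dual, and they can stall before reaching the optimum. The distinction matters for block stability in particular. Its definition uses optimal dual variables, which Lang et al. (2019, Appendix B.1) compute with MPLP.

Suboptimal stalling points are classical for general models (Kolmogorov, 2006; Werner, 2007). They do not occur on trees, with two labels (Kolmogorov and Wainwright, 2005), or with submodular potentials (Werner, 2007; Cooper et al., 2010). These cases leave out Potts models with $k\ge3$ on graphs with cycles. We ask whether stability fills that gap, and we show the following:

- No finite $\beta$ makes $(\beta,1)$-stability sufficient for message passing, even with three labels.
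- With $\gamma>1$, enough stability does suffice. Our upper and lower bounds determine the admissible number of labels to within one.
- For expansion stability, our upper and lower bounds match exactly.
- The block stability theorem has no analogue for MPLP, for any constants. It does have one if the optimal dual variables are replaced by the solver's own messages.

## 2 BACKGROUND

### 2.1 MAP Inference and the Pairwise Dual

An instance $(G,\theta,w,L)$ has a graph $G=(V,E)$, a set $L$ of $k\ge2$ labels, real node costs $\theta_u(i)$, and positive weights $w_{uv}$. A MAP labeling $g:V\to L$ minimizes
$$Q(h)=\sum_{u}\theta_u(h_u)+\sum_{uv\in E}w_{uv}[h_u\ne h_v].$$
Here $[\cdot]$ is the indicator of an event. We write $\mathbf 1_A$ for the indicator function of $A\subseteq L$, and $\mathbf 1_a=\mathbf 1_{\{a\}}$.

The dual variables of the pairwise LP are *messages* $\eta_{uv},\eta_{vu}\in\mathbb R^L$. They define *beliefs* and *edge terms*
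$$\theta^\eta_u(i)=\theta_u(i)+\sum_v\eta_{uv}(i),\qquad 
\theta^\eta_{uv}(i,j)=w_{uv}[i\ne j]-\eta_{uv}(i)-\eta_{vu}(j),$$
whose values at any labeling $h$ sum to $Q(h)$. The dual objective is
$$P(\eta)=\sum_u\min\theta^\eta_u+\sum_{uv\in E}\min\theta^\eta_{uv}.$$
Its maximum is the LP optimum, which is at most $Q(g)$. A node is *decoded* by choosing a label of minimum belief.

### 2.2 Message Passing

For an edge $uv$, let $F(i,j)=\theta^\eta_u(i)+\theta^\eta_v(j)+\theta^\eta_{uv}(i,j)$. This function does not depend on $\eta_{uv}$ or $\eta_{vu}$. The MPLP update of $uv$ resets those two messages so that
$$\theta^\eta_u(i)=\tfrac12\min_jF(i,j),\qquad \theta^\eta_v(j)=\tfrac12\min_iF(i,j).\tag{1}$$
A *sweep* updates each edge once.

**Definition 1 (Stationary point).** A *witness* for $\eta$ is a family of nonempty sets $D_u\subseteq\arg\min\theta^\eta_u$ with the following property. For all adjacent $u,v$ and all $i\in D_u$, some $j\in D_v$ has $(i,j)\in\arg\min\theta^\eta_{uv}$. We call $\eta$ *stationary* if it has a witness.

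This standard condition is also known as node-edge agreement or virtual arc consistency. It holds at fixed points of MPLP and diffusion, and at limit points of TRW-S in the formulation of Kolmogorov (2015, Theorem 5). Once it holds, no sequence of tree-structured block updates can increase $P$ (Kolmogorov, 2015, Proposition 6). If the singletons $\{g_u\}$ form a witness, then $P(\eta)=Q(g)$, so $\eta$ is optimal.

### 2.3 Stability

Fix a labeling $g$ and finite $\beta,\gamma\ge1$. Let $Q^*$ be the objective with weight $\gamma w_{uv}$ on the edges cut by $g$ and weight $w_{uv}/\beta$ on the other edges. Put
$$\Delta(h)=Q^*(h)-Q^*(g).$$
An *expansion* of $g$ is a labeling obtained by moving some set of nodes to one common label.

**Definition 2 (Stability).** The instance is *$(\beta,\gamma)$-stable* with solution $g$ if $\Delta(h)>0$ for all $h\ne g$. It is *$(\beta,\gamma)$-expansion stable* if $\Delta(h)>0$ for all expansions $h\ne g$.

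Among all weights in $[w_{uv}/\beta,\gamma w_{uv}]$, those of $Q^*$ are the least favorable to $g$, so this agrees with the usual definition.

Expansion stability with $\beta\ge2$ already makes $g$ the unique MAP labeling, by an argument of Boykov et al. (2001). Given $h\ne g$, let $h^i$ be the expansion that moves $h^{-1}(i)$ to $i$. An edge cut by $h$ but not by $g$ is cut by at most two of the $h^i$. An edge cut by neither is cut by none of them. An edge cut only by $g$ is uncut in at least one. Hence $Q(h)-Q(g)\ge\sum_i\Delta(h^i)>0$.

**Theorem 1 (Lang et al., 2018, 2021a).** *On a $(2,1)$-expansion stable instance, and in particular on a $(2,1)$-stable one, $g$ is the unique solution of the pairwise LP.*

## 3 STABILITY AND MESSAGE PASSING

This section states our main results. Appendix A contains the proofs not given here.

**Informal Theorem (see Theorems 2 and 3).** *Message passing is guaranteed to solve $(\beta,\gamma)$-stable instances when $\beta\gtrsim k$ and $\gamma\gtrsim e^{k/\beta}$, and not otherwise.*

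A small example shows why $\gamma=1$ is never enough.

**Proposition 1.** *For every $\beta\ge2$, some $(\beta,1)$-stable instance with ten nodes and three labels has a suboptimal stationary point.*

*Proof.* Let $L=\{1,2,3\}$ and $\omega=1/(3\beta)$. Below, $a,i,b$ denote the three labels in any order.

| Node | Costs | Edges | $g$ |
|---|---|---|---|
| $v_a$ (three nodes) | $0$ for $a$, otherwise $2$ | | $a$ |
| $u_{ai}$ (six nodes) | $2$ for $b$, otherwise $0$ | to $v_a$ and $v_b$, weight $1$ | $a$ |
| $z$ | $(0,0,-3\omega/2)$ | to $u_{12}$ and $u_{21}$, weight $\omega$ | $3$ |

The three paths $u_{ai},v_b,u_{ia}$ partition the first nine nodes, and $g$ cuts all their edges. Counting nodes and edges, each path costs at least 2, and at least 3 if an end node pays a positive node cost. The labeling $g$ pays 2 on each path, so $Q(g)=6+\omega/2$.

Suppose $h$ differs from $g$ on these nine nodes. Either $h$ cuts an edge $u_{ai}v_a$, or some triple $\{v_a,u_{ai},u_{ab}\}$ shares a label other than $a$, in which case an end node pays 2. In both cases the perturbed cost on the nine nodes rises by at least $1/\beta$. The node $z$ and its edges save at most $2\omega<1/\beta$. Changing $z$ alone raises the cost by $\omega/2$. So the instance is stable, and its LP optimum is $6+\omega/2$ by Theorem 1.

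Now set $\eta_{u_{ai}v_a}=\mathbf 1_i$, $\eta_{u_{ai}v_b}=\mathbf 1_a$ and $\eta_{zu_{12}}=\eta_{zu_{21}}=\omega\mathbf 1_3$. Let each reverse message be the negative of the forward one. The belief at $v_a$ is identically 0. The belief at $u_{ai}$ is 1 on $\{a,i\}$ and larger on $b$. The belief at $z$ is $(0,0,\omega/2)$.

All edge terms are nonnegative and vanish on the diagonal. On an edge with $\eta_{uv}=\mathbf 1_c$, the term also vanishes at $(c,j)$ for every $j$. The sets of minimizers therefore form a witness, and $P(\eta)=6$. ∎

On the nine-node core, the witness retains labels that no LP solution uses. These labels let $z$ behave as if it could agree with both of its neighbors. Our main lower bound develops this idea for all $k$ and $\gamma$, and shows that MPLP can reach such a point from its usual initialization.

**Theorem 2 (Lower bound).** *Let $\beta\ge2$, $\gamma\ge1$ and $\varepsilon>0$. Consider the following two cases.*

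*(a) $k\ge3$, and at least one of these inequalities holds:*
$$\beta<k-1,\qquad \gamma<(1+1/\beta)^{k-3},\qquad 2\gamma-1<(1+1/\beta)^{k-2}.$$

*(b) $k\ge4$, and at least one of these inequalities holds:*
$$\beta<2k-3,\qquad \gamma(\beta-k+3)<\beta,\qquad (2\gamma-1)(\beta-k+2)<\beta.$$

*There is a $k$-label instance of maximum degree three that is $(\beta,\gamma)$-stable in case (a) and $(\beta,\gamma)$-expansion stable in case (b), with the following property. Start MPLP at $\eta=0$ and run the first sweep in a suitable order. From then on, whatever edges are updated:*

1. *$\eta$ is stationary, and $P(\eta)$ stays at one value strictly below the LP optimum $Q(g)$.*
2. *$g_u\notin\arg\min\theta^\eta_u$ for at least a $1-\varepsilon$ fraction of the nodes.*

The LP is exact on these instances, so the failure belongs entirely to the solver. When $\gamma=1$, case (a) applies to every $\beta\ge2$ and every $k\ge3$. The next theorem shows that Theorem 2 is essentially the best possible.

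**Theorem 3 (Upper bound).** *Suppose a $k$-label instance with solution $g$ satisfies one of the following.*

*(a) It is $(\beta,\gamma)$-stable, where $\beta\ge k-1$ and $\gamma\ge(1+1/\beta)^{k-2}$.*

*(b) It is $(\beta,\gamma)$-expansion stable, where*
$$\beta\ge2k-3,\qquad \gamma(\beta-k+3)\ge\beta,\qquad (2\gamma-1)(\beta-k+2)\ge\beta.$$

*Then the only witness of any stationary point $\eta$ is $D_u=\{g_u\}$. In particular, $P(\eta)=Q(g)$.*

The two parts (a) give the bound $K$ in the abstract. (For $\beta<2$ and $k\ge4$, apply Theorem 2 with $\beta=2$.) For example, $(k-1,e)$-stability always suffices. If $\beta=ck$ with $c\ge1$, the critical value of $\gamma$ tends to $e^{1/c}$ as $k\to\infty$.

The two parts (b) are exact complements. Lemma 3 in the appendix shows that the inequalities in Theorem 3(b) are also necessary for uniqueness of the witness when $k=3$.

**Corollary 1.** *Under either hypothesis of Theorem 3, min-sum diffusion from any initial messages decodes to $g$ at every node after finitely many updates.*

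*Proof.* Voráček and Werner (2024, Theorem 3.3) prove that the messages converge to a point with $\theta^\eta_u(i)=\min_j\theta^\eta_{uv}(i,j)$ for all adjacent $u,v$ and all $i$. There, the full sets of minimizers form a witness, so each equals $\{g_u\}$. The same strict minima hold at all nearby points. ∎

## 4 STABLE BLOCKS

Let $S\subseteq V$, and let $\delta$ be messages on the edges between $S$ and $V\setminus S$. The *restricted instance* on $S$ keeps the edges inside $S$ and has node costs $\theta_u+\sum_{v\notin S}\delta_{uv}$. The *block dual* maximizes over $\delta$ the sum of the LP optima of the restricted instances on $S$ and $V\setminus S$ and the minima of the boundary edge terms. Its value is at most $Q(g)$.

Given an optimal $\delta^*$, put $\epsilon^*_u=\sum_{v\notin S}\delta^*_{uv}$. The block $S$ is *$(\beta,\gamma,\epsilon^*)$-stable* if the instance induced on $S$ is $(\beta,\gamma)$-stable with solution $g|_S$ whenever each cost $\theta_u(i)$ is changed by at most $|\epsilon_u^*(i)|$. Theorem 2 of Lang et al. (2019) states that the LP solution agrees with $g$ on every $(2,1,\epsilon^*)$-stable block.

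Given Theorem 3, one might hope that larger constants extend this result to MPLP. They do not.

**Theorem 4.** *For all $\beta,\gamma\ge1$ and $\varepsilon>0$, there is a $(2,1)$-stable four-label instance with a connected block $S$ and an optimal block dual solution $\delta^*$ such that:*

1. *$|S|\ge(1-\varepsilon)|V|$, and $S$ is $(\beta,\gamma,\epsilon^*)$-stable.*
2. *MPLP, run as in Theorem 2, decodes every node of $S$ incorrectly at all times after the first sweep.*

A block guarantee does hold if the boundary costs come from the solver itself.

**Corollary 2.** *Let $\eta$ be stationary with witness $D$, and let $\delta$ be its restriction to the boundary of $S$. If the restricted instance on $S$ satisfies either hypothesis of Theorem 3 with solution $g_S$, then $D_u=\{g_S(u)\}$ for all $u\in S$.*

*Proof.* The messages inside $S$ give the restricted instance the same beliefs and edge terms as before. So $(D_u)_{u\in S}$ is a witness for them, and Theorem 3 applies. ∎

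This corollary does not assume that $\delta$ is optimal. Taking $S=V$ shows that its constants are as sharp as those of Theorem 3.

## 5 DISCUSSION

Exactness of the LP requires only robustness to weakening edges, by a factor independent of $k$. A worst-case guarantee for message passing requires a factor linear in $k$, together with robustness to strengthening edges. So $(2,1)$-stability, global or blockwise, cannot by itself explain the success of these solvers.

Several questions remain. For ordinary stability, our bounds leave a gap of one label. Our lower bound concerns dual optimality and node-by-node decoding, and the gap in objective value can be small. It also chooses the order of the first sweep. Taking many disjoint copies makes a uniformly random order stall with high probability, but we do not know of one instance that defeats every order. Finally, does stability with a margin give a polynomial convergence rate in Corollary 1?

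## A Theory Details

We first put stationary points in a normal form. We then use it to prove Theorems 3, 2 and 4, in that order.

### A.1 A normal form

Consider nonempty sets $D_u\subseteq L$ and functions $\phi_{uv}:L\to[0,1]$ with $\phi_{vu}=1-\phi_{uv}$. Define
$$r_u=\theta_u+\sum_vw_{uv}\big(\phi_{uv}-\tfrac12\big).\tag{2}$$
Call $(\phi,D)$ *normal* if:

- **(N1)** $D_u\subseteq\arg\min r_u$ for every $u$.
- **(N2)** For every ordered adjacent pair with $D_u\ne D_v$, we have $\phi_{uv}=1$ on all of $D_u\setminus D_v$ and on at least one label of $D_u$.

Applied to $(v,u)$, condition (N2) gives $\phi_{uv}=0$ on $D_v\setminus D_u$ and on some label of $D_v$.

**Lemma 1.** *If $D$ is a witness for some $\eta$, then $(\phi,D)$ is normal for some $\phi$. Conversely, if $(\phi,D)$ is normal, then $D$ is a witness for $\eta^\circ_{uv}=w_{uv}(\phi_{uv}-\frac12)$, whose beliefs are $r_u$ and whose edge terms have minimum zero.*

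*Proof.* Fix an edge $uv$ of weight $w$. Put $A=\eta_{uv}+\min\theta^\eta_{uv}$ and $B=-\eta_{vu}$. Then $A(i)\le B(j)+w[i\ne j]$, with equality exactly at the minimizers of the edge term. Let
$$f(i)=\min_j\big(B(j)+w[i\ne j]\big).$$
We have $A\le f\le B$ and $\max f-\min f\le w$. For a minimizing pair $(i,j)$,
$$A(i)=B(j)+w[i\ne j]\ge f(j)+w[i\ne j]\ge f(i)\ge A(i),$$
so equality holds throughout. Thus $f=A$ on $D_u$ and $f=B$ on $D_v$.

Replace $(\eta_{uv},\eta_{vu})$ by $(f,-f)$. Up to constants, this adds $f-A$ to the belief at $u$ and $B-f$ to the belief at $v$. Both functions are nonnegative and vanish on the respective witness sets. Doing this on every edge and setting $\phi_{uv}=(f-\min f)/w$ gives (N1).

A minimizing pair with $i\ne j$ has $\phi_{uv}(i)=1$ and $\phi_{uv}(j)=0$. Every label of $D_u\setminus D_v$ or $D_v\setminus D_u$ occurs in such a pair within $D_u\times D_v$. This gives (N2).

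For the converse, the edge term of $\eta^\circ$ is $w([i\ne j]-\phi_{uv}(i)+\phi_{uv}(j))\ge0$. If $i\in D_u\cap D_v$, it vanishes at $(i,i)$. If $i\in D_u\setminus D_v$, it vanishes at $(i,j)$ for a label $j\in D_v$ with $\phi_{uv}(j)=0$. ∎

Substituting (2) into the definition of $\Delta$ gives
$$\Delta(h)=\sum_u\big(r_u(h_u)-r_u(g_u)\big)+\sum_{uv\in E}w_{uv}\,c_{uv}(h),\tag{3}$$
where, writing $\phi=\phi_{uv}$,
$$c_{uv}(h)=\phi(g_u)-\phi(h_u)+\phi(h_v)-\phi(g_v)+
\begin{cases}[h_u\ne h_v]/\beta&\text{if }g_u=g_v,\\ -\gamma\,[h_u=h_v]&\text{if }g_u\ne g_v.\end{cases}$$

### A.2 Proof of Theorem 3

Following Makarychev et al. (2014), Angelidakis et al. (2017) and Lang et al. (2018), we contradict stability by averaging over labelings. Those works round an LP solution. A witness need not support any LP solution, so we have to choose the marginals ourselves.

Let $(\phi,D)$ be normal. Put $T_u=D_u\setminus\{g_u\}$ and $m_u=|T_u|$. We will choose a function $y$ on $\{0,\dots,k-1\}$ such that
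$$y>0,\qquad y(m)\text{ is nonincreasing},\qquad (m+1)\,y(m)\text{ is nondecreasing}.\tag{4}$$
We will also choose a finite measure $\mu$ on labelings with $h_u\in T_u\cup\{g_u\}$, such that
$$\mu[h_u=i]=y_u:=y(m_u)\qquad\text{for all }i\in T_u.$$

It suffices to show that $C_{uv}:=\int c_{uv}\,d\mu\le0$ on every edge. Indeed, (N1) and (3) then give $\int\Delta\,d\mu\le0$. If some $T_u$ were nonempty, $\mu$ would put positive mass on labelings other than $g$, contradicting stability. For part (b), $\mu$ will be supported on expansions.

Orient each edge so that $m_u\le m_v$, and write
$$n=|T_u\cap T_v|,\qquad p=|T_u\setminus T_v|,\qquad q=|T_v\setminus T_u|.$$
Then $p\le q$ and $y_u\ge y_v$.

**Lemma 2.** *Assume (4). If $g_u=g_v$, then $C_{uv}\le0$ provided that*
$$\mu[h_u\ne h_v]\le\begin{cases}\beta(y_u-y_v)&\text{if }p=0,\\ \beta y_u&\text{if }p\ge1.\end{cases}\tag{5}$$
*If $g_u=a\ne b=g_v$, then*
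$$C_{uv}\le ny_u+[b\in T_u]\,y_u+[a\in T_v]\,y_v-\gamma\,\mu[h_u=h_v].\tag{6}$$

*Proof.* Suppose $g_u=g_v=a$. Let $t=\phi(a)$ and $s=\sum_{i\in T_u\cap T_v}\phi(i)$. By (N2), $\phi=1$ on $T_u\setminus T_v$ and $\phi=0$ on $T_v\setminus T_u$. Therefore
$$\begin{aligned}
\tfrac1\beta\,\mu[h_u\ne h_v]-C_{uv}
&=py_u+s(y_u-y_v)+t(m_vy_v-m_uy_u)\\
&\ge py_u+(s+t)(y_u-y_v),
\end{aligned}$$
where the inequality uses the last part of (4).

If $p\ge1$, the right side is at least $y_u$. If $p=q=0$, it equals $0=y_u-y_v$. If $p=0<q$, then $D_u\ne D_v$, so $\phi=1$ somewhere on $D_u\subseteq(T_u\cap T_v)\cup\{a\}$. Hence $s+t\ge1$, and the right side is at least $y_u-y_v$. In each case (5) gives $C_{uv}\le0$.

Now suppose $g_u=a\ne b=g_v$. Then
$$C_{uv}+\gamma\,\mu[h_u=h_v]\le y_u\sum_{i\in T_u}(1-\phi(i))+y_v\sum_{i\in T_v}\phi(i).$$
Each label in $T_u\cap T_v$ contributes at most $y_u$ in total. A label $i\ne b$ in $T_u\setminus T_v$ lies in $D_u\setminus D_v$ and contributes zero. Symmetrically, so does a label $i\ne a$ in $T_v\setminus T_u$. The labels $b\in T_u$ and $a\in T_v$, when present, contribute at most $y_u$ and $y_v$. ∎

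*Proof of Theorem 3(a).* Let $\lambda=\beta/(\beta+1)$ and $y(m)=\lambda^m$. Condition (4) holds because $(m+2)\lambda\ge m+1$ whenever $m+1\le\beta$.

We use a truncated form of priority rounding (Broder, 1997; Kleinberg and Tardos, 2002). Put $E_u=T_u\cup\{g_u\}$. A nonempty sequence $\sigma$ of distinct labels defines a labeling $h$: each node $u$ takes the first entry of $\sigma$ that lies in $E_u$, and keeps $g_u$ if there is none. Let
$$\pi_\ell=\frac{\lambda^{k-1}}{\beta^{\ell-1}(\ell-1)!},$$
and give each sequence of length $\ell$ the mass
$$\pi_\ell-(k-\ell)\pi_{\ell+1}=\pi_\ell\Big(1-\frac{k-\ell}{\ell\beta}\Big).$$
This is nonnegative because $\beta\ge k-1$. By downward induction on $\ell$, the sequences with a given prefix of length $\ell$ have total mass $\pi_\ell$. For $i\in A\subseteq L$, summing over the set $J$ of labels that precede $i$ gives
$$\mu[\,i\text{ is the first entry of }\sigma\text{ in }A\,]
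=\sum_{J\subseteq L\setminus A}|J|!\,\pi_{|J|+1}
=\lambda^{k-1}(1+1/\beta)^{k-|A|}=\lambda^{|A|-1}.\tag{7}$$
Taking $A=E_u$ gives the required marginals.

Suppose $g_u=g_v$. The edge is cut only if the first entry of $\sigma$ in $E_u\cup E_v$ lies in exactly one of the two sets. By (7),
$$\mu[h_u\ne h_v]\le(p+q)\lambda^{n+p+q}.$$
If $p=0$, this bound is $qy_v$. It is at most $\beta(y_u-y_v)$ because $y_u=(1+1/\beta)^qy_v\ge(1+q/\beta)y_v$. If $p\ge1$, the bound is at most $(k-1)y_u\le\beta y_u$. So (5) holds.

Suppose $g_u=a\ne b=g_v$, and let $N=|E_u\cap E_v|=n+[b\in T_u]+[a\in T_v]$. The positive terms in (6) total at most $N\lambda$, because each comes from a node with $m\ge1$. The endpoints agree whenever the first entry of $\sigma$ in $E_u\cup E_v$ lies in both sets, so $\mu[h_u=h_v]\ge N\lambda^{k-1}$. Hence $C_{uv}\le N\lambda(1-\gamma\lambda^{k-2})\le0$. ∎

*Proof of Theorem 3(b).* Let $y(m)=\beta+1-m$, so that $y\ge\beta-k+2\ge k-1$. Condition (4) holds because, for $m\le k-2$,
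$$(m+2)y(m+1)-(m+1)y(m)=\beta-2m-1\ge0.$$
For $i\in L$ and $\tau\in(0,\beta+1)$, consider the expansion that moves to $i$ all nodes with $i\in T_u$ and $y_u>\tau$. Define $\mu$ by summing over $i$ and integrating over $\tau$. It has the required marginals.

Suppose $g_u=g_v$. Since $y_u-y_v=q-p$,
$$\mu[h_u\ne h_v]=py_u+qy_v+n(q-p)=p(y_u+y_v)+(q-p)(y_v+n)\le\beta(p+q).$$
The last step uses $y_u,y_v\le\beta$ when $p\ge1$, and $y_v+n=\beta+1-q\le\beta$ when $q\ge1$. If $p=0$, then $p+q=y_u-y_v$. Otherwise, $p+q\le k-1\le y_u$. So (5) holds.

Suppose $g_u=a\ne b=g_v$. Then $\mu[h_u=h_v]=ny_v+[b\in T_u]y_u+[a\in T_v]y_v$, so (6) gives
$$C_{uv}\le n(y_u-\gamma y_v)-(\gamma-1)[a\in T_v]\,y_v.$$
This is nonpositive if $n=0$. Assume $n\ge1$, so that $y_u\le\beta+1-n\le\beta$. If $m_v\le k-2$, then $\gamma y_v\ge\gamma(\beta-k+3)\ge\beta$, and $C_{uv}\le0$.

Otherwise $m_v=k-1$, so $a\in T_v$ and $y_v=\beta-k+2\ge n$. If $n=1$, then $C_{uv}\le\beta-(2\gamma-1)y_v\le0$. If $n\ge2$, then $y_u\le\beta-1$ and $\gamma y_v\ge\beta-\gamma$, so $C_{uv}\le(\gamma-1)(n-y_v)\le0$. ∎

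### A.3 Proof of Theorem 2

We specify an instance through $g,D,\phi,w$ and $r$, and define $\theta$ by (2). Throughout, $r_u\ge0$ and its zero set is exactly $D_u$, so (N1) holds. We allow parallel edges for now and remove them in Step 3.

Set $\kappa=0$ in case (a) and $\kappa=1$ in case (b). A *competitor* is a labeling $h\ne g$, which must be an expansion if $\kappa=1$. We need $\Delta>0$ on all competitors.

**Step 1: the core.** As in the power-set structure for arc consistency (Feder and Vardi, 1998), we index nodes by sets of labels. For $1\le m\le k-1$, *level $m$* has one node $(a,T)$ for each $a\in L$ and each $T\subseteq L\setminus\{a\}$ of size $m$. This node has $g$-label $a$ and witness set $D=T\cup\{a\}$. Its function $r$ equals a large constant $M$ outside $D$.

**Lemma 3.** *Let $k\ge3$, and suppose one of the three inequalities in the relevant case of Theorem 2 holds. Then some nonempty union of levels admits weighted edges that satisfy (N2) and make $\Delta>0$ on all competitors.*

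*Proof.* If $\kappa=1$ and $\beta\le k-2$, first increase $\beta$ to a value in $(k-2,2k-3)$. This only strengthens the conclusion. We use three kinds of edge families, with one edge $uv$ for each choice of indices.

| Family | Indices | $u$ | $v$ | $\phi_{uv}$ |
|---|---|---|---|---|
| $\mathcal A_m$, $1\le m\le k-2$ | $(a,T)$ in level $m$; $i\in T$; $j\notin T\cup\{a\}$ | $(a,T)$ | $(a,T\cup\{j\})$ | $\mathbf 1_i$ |
| $\mathcal B$ | $(a,T)$ in level $k-2$; $j\notin T\cup\{a\}$ | $(a,T)$ | $(a,T\cup\{j\})$ | $\mathbf 1_a$ |
| $\mathcal C_{k-2}$ | distinct $a,i,b$ | $(a,\{i\})$ | $(b,L\setminus\{a,b\})$ | $\mathbf 1_a$ |
| $\mathcal C_{k-1}$ | distinct $a,i,b$ | $(a,\{i\})$ | $(b,L\setminus\{b\})$ | $\mathbf 1_a$ |

In every row, $\phi_{uv}=\mathbf 1_c$ with $c\in D_u$, $D_u\setminus D_v\subseteq\{c\}$ and $|D_v|\ge2$. So (N2) holds in both directions.

Once the weights are fixed, a large $M$ makes $\Delta(h)>0$ whenever some $h_u\notin D_u$. We may therefore assume that $h_u\in D_u$ everywhere, and then the node terms in (3) vanish.

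Let $\xi_m$ be the probability that $h$ gives $(a,T)$ the label $i$, for a uniform node $(a,T)$ of level $m$ and a uniform $i\in T$. Since $h\ne g$, some level in use has $\xi_m>0$. We now bound the mean $\bar c$ of $c_{uv}(h)$ over each family.

For a uniform edge of $\mathcal A_m$, or of $\mathcal B$ with $m=k-2$,
$$\Pr[h_u\ne h_v]\ge\xi_{m+1}+\kappa m(\xi_m-\xi_{m+1}).\tag{8}$$
Indeed, the event $h_v=j$ cuts the edge and has probability $\xi_{m+1}$. The event that $h_u\in T$ and $h_v\ne h_u$ has probability at least $m(\xi_m-\xi_{m+1})$. If $h$ is an expansion, these two events are disjoint.

The $\phi$-terms of $c_{uv}$ have mean $\xi_{m+1}-\xi_m$ on $\mathcal A_m$, and mean $m\xi_m-(m+1)\xi_{m+1}$ on $\mathcal B$. Together with (8), this gives
$$\begin{aligned}
\beta\,\bar c(\mathcal A_m)&\ge(\beta+1-\kappa m)\,\xi_{m+1}-(\beta-\kappa m)\,\xi_m,\\
\beta\,\bar c(\mathcal B)&\ge m(\beta+\kappa)\,\xi_m-\big((m+1)\beta+\kappa m-1\big)\,\xi_{m+1}\qquad(m=k-2).
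\end{aligned}$$
On an edge of either $\mathcal C$ family,
$$c_{uv}=[h_u=i]+[h_v=a]-\gamma[h_u=h_v],\qquad [h_u=h_v]\le[h_v=i]+[h_v=a].$$
The event $h_v=a$ is impossible in $\mathcal C_{k-2}$. Hence
$$\bar c(\mathcal C_{k-2})\ge\xi_1-\gamma\,\xi_{k-2},\qquad \bar c(\mathcal C_{k-1})\ge\xi_1-(2\gamma-1)\,\xi_{k-1}.$$

Each of these four bounds is a positive multiple of $\xi_t-\rho\,\xi_s$ for some levels $s,t$ and some $\rho>0$. Regard it as an arc from $s$ to $t$ with ratio $\rho$.

Suppose some arcs form a cycle whose ratios $\rho_1,\dots,\rho_d$ have product less than one. Choose $\rho'_\ell>\rho_\ell$ with product one, and then positive multipliers with $\alpha_{\ell-1}=\rho'_\ell\alpha_\ell$ cyclically. In the weighted sum of the expressions $\xi_t-\rho\,\xi_s$, the level at the tail of arc $\ell$ has coefficient $\alpha_{\ell-1}-\rho_\ell\alpha_\ell>0$. Keep only the levels and families on this cycle, and give the edges of each family the common weight that realizes its multiplier. Then $\Delta(h)$ is at least a positive combination of the $\xi_m$ in use, so $\Delta(h)>0$.

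It remains to find such a cycle. The table gives the condition under which the product of ratios is less than one.

| Cycle | $\kappa=0$ | $\kappa=1$ |
|---|---|---|
| $\mathcal A_{k-2},\mathcal B$ | $\beta<k-1$ | $\beta<2k-3$ |
| $\mathcal A_1,\dots,\mathcal A_{k-3},\mathcal C_{k-2}$ | $\gamma<(1+1/\beta)^{k-3}$ | $\gamma(\beta-k+3)<\beta$ |
| $\mathcal A_1,\dots,\mathcal A_{k-2},\mathcal C_{k-1}$ | $2\gamma-1<(1+1/\beta)^{k-2}$ | $(2\gamma-1)(\beta-k+2)<\beta$ |

The first row follows from the identity, with $m=k-2$,
$$(\beta-\kappa m)\big((m+1)\beta+\kappa m-1\big)-m(\beta+\kappa)(\beta+1-\kappa m)=\beta\big(\beta-1-(1+\kappa)m\big).$$
For the other rows, the ratios of $\mathcal A_1,\dots,\mathcal A_m$ multiply to $(1+1/\beta)^{-m}$ when $\kappa=0$, and telescope to $(\beta-m)/\beta$ when $\kappa=1$. By hypothesis, one of the three rows applies. ∎

**Step 2: a node with the wrong label.** Suppose we add a new node with edges to old nodes, leave $r$ unchanged on the old nodes, and scale the new weights and the new function $r$ by $\omega>0$. Assume that every change of the new node alone has $\Delta>0$. Then $\Delta>0$ on all competitors once $\omega$ is small. Indeed, a competitor that changes an old node already has a fixed positive margin, and the new terms in (3) are $O(\omega)$.

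In the additions below, new edges have weight 1 before scaling, and $r$ is a large constant outside $D_u\cup\{g_u\}$.

If level 1 is absent, add its nodes one at a time. Join $u=(b,\{i\})$ to a core node $v=(b,T)$ with $i\in T$, using $\phi_{uv}=\mathbf 1_b$. Condition (N2) holds, and moving $u$ alone to $i$ costs $1+1/\beta>0$ before scaling.

Next, fix distinct labels $a,i,j$ and add a node $z$ with $g_z=a$ and $D_z=\{i,j\}$.

- If $k\ge4$, choose a fourth label $b$. Join $z$ to $(b,\{i\})$ with $\phi_{zv}=\mathbf 1_{\{a,j\}}$, and to $(b,\{j\})$ with $\phi_{zv}=\mathbf 1_{\{a,i\}}$. Set $r_z(a)=1/2$. Moving $z$ alone to $i$ or $j$ costs $1-1/2>0$.
- If $k=3$, we are in case (a), and $\beta\ge2$ forces $\gamma<5/4$. Join $z$ to $(j,\{i\})$ and $(i,\{j\})$, both with $\phi_{zv}=\mathbf 1_a$. Set $r_z(a)=1/2$. Moving $z$ alone to $i$ or $j$ costs $2-\gamma-1/2>0$.

In both cases (N2) holds, and $g_z\notin D_z$.

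**Step 3: splitting the nodes.** Replace each node $u$ by a path $\Pi_u$ of $N_u\ge\deg(u)$ nodes. Give the path edges weight $W$ and $\phi\equiv\frac12$. Attach the original edges at $u$ to distinct nodes of $\Pi_u$. Each node of $\Pi_u$ inherits $g_u$ and $D_u$, and receives $r_u/N_u$.

The graph is now simple with maximum degree three, and the original edges form a matching. The pair $(\phi,D)$ is still normal. Choose $N_z$ so that $\Pi_z$ contains at least a $1-\varepsilon$ fraction of the nodes.

A competitor that is constant on every path corresponds to a competitor before splitting, with the same value of $\Delta$. Any other competitor pays at least $W/\beta$ on the path edges, while its remaining terms are bounded independently of $W$. So for large $W$ the instance has the required stability. By Theorem 1, its LP optimum is $Q(g)$.

**Step 4: the run of MPLP.** The point $\eta^\circ$ of Lemma 1 has two properties:

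1. Every belief is nonnegative, with zero set $D_u$.
2. Every edge term is nonnegative. For all adjacent $u,v$ and $i\in D_u$, it vanishes at $(i,j)$ for some $j\in D_v$.

The update (1) preserves both. We have $F\ge0$, with $F=0$ on the pairs in property 2, so the new beliefs vanish on $D$. Each new belief is at least half the old one, so it stays positive outside $D$. The new edge term
$$F(i,j)-\tfrac12\min_{j'}F(i,j')-\tfrac12\min_{i'}F(i',j)$$
lies between $0$ and $F(i,j)$.

Now start from $\eta=0$ and update the matching edges first. The points $0$ and $\eta^\circ$ differ only on these edges. No two of them share an endpoint, and the update of an edge ignores its previous messages. So after these updates, the state is the same as if we had started from $\eta^\circ$.

Properties 1 and 2 therefore hold from then on, so $\eta$ is stationary and $P(\eta)=0$. At every node of $\Pi_z$, the label $g_z$ has positive belief and is not a minimizer. Summing the beliefs and edge terms at $g$ gives $Q(g)>0=P(\eta)$. This proves Theorem 2. ∎

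### A.4 Proof of Theorem 4

We may assume $\beta\ge2$. Use the construction of Appendix A.3 with four labels $a,b,i,j$ and stability parameters $(2,1)$, and let $S=\Pi_z$. Steps 3 and 4 give the size of $S$ and the behavior of MPLP. Both conclusions remain valid if we decrease the scale $\omega$ of $z$ and then increase $W$.

The block has two boundary edges $uv$, with $u\in S$, each of weight $\omega$. On both, set
$$\delta^*_{uv}=-\omega\mathbf 1_b,\qquad \delta^*_{vu}=\omega\mathbf 1_b.$$
The resulting edge terms are nonnegative and vanish at $(g_u,g_v)=(a,b)$.

By (2), the node costs summed over $S$ equal $-\omega/2$ for $a$ and zero for $i$ and $j$. For $b$ they equal $r_z(b)+\omega\ge2\omega$. A perturbation bounded by $\epsilon^*$ affects only label $b$, and changes its total by at most $2\omega$. So $a$ remains the unique best constant labeling of $S$.

Every nonconstant labeling of $S$ pays at least $W/\beta$ on a path edge. For large $W$, the block is therefore $(\beta,\gamma,\epsilon^*)$-stable. In particular, by Theorem 1, $g|_S$ solves the LP of the restricted instance on $S$.

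Before splitting, the restricted instance on $V\setminus S$ differs from the $(2,1)$-stable instance without $z$ only by $O(\omega)$ in its node costs. For small $\omega$ and large $W$, it is therefore $(2,1)$-stable, and $g|_{V\setminus S}$ solves its LP.

Thus $g$ attains the minimum in every term of the block dual at $\delta^*$. The value there is $Q(g)$, so $\delta^*$ is optimal. ∎
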